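# Highlighting Disagreements: A Polynomial-Time Bicriteria Approximation Scheme for Arbitrarily Correlated Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that highlights a few features of a case for a human must decide which ones to show. The available rules either take time exponential in the number shown or have guarantees only for nearly independent features. We give a randomized polynomial-time rule for the recovery of $d$ binary features under an arbitrary prior, given access to its conditional probabilities. For fixed $\varepsilon$, it highlights $O(k\log(2d/k))$ features. Its expected loss is at most $1+\varepsilon$ times that of the best $k$-feature policy for a sophisticated agent, plus $1/d$. This holds if its own audience is sophisticated, and also if the audience is naive about selection and makes a yes-or-no call on each feature. The logarithmic factor is necessary for naive agents to meet this benchmark. For naive agents who report posterior means, the bound has a further additive term that decays quadratically in the bandwidth. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves that exponent, even against the naive optimum. The upper bounds follow from a case-by-case guarantee: with high probability, the rule is competitive with any scheme of short summaries, without knowing the scheme.

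## 1 Introduction

A physician or hiring manager can read only a small part of a long file. An algorithm can help by pointing to the entries that matter for the case at hand. Unlike a generated summary, these entries are true by construction. Choosing them is hard, because each entry also changes what the reader believes about the rest of the file.

Guo and Spiess (2026) formalize this problem as *feature highlighting*. They distinguish a sophisticated agent, who draws inferences from the selection itself, from a naive agent, who does not. They prove that optimizing for the first is NP-hard for general losses, and they recommend simple rules aimed at the second. However, their exact algorithm for $k$ out of $d$ features enumerates about $d^k$ sets, and their guarantees for fast rules require independence or weak dependence. This leaves open whether any fast rule is reliably good when features are strongly related.

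In this article, we give such a rule for binary features and recovery loss. The algorithm reads the case privately, in a weighted random order, and maintains its own posterior. Whenever that posterior disagrees with the naive agent's about some feature, it highlights the feature. It uses the prior only through conditional probabilities, so the support may be exponentially large.

The rule competes with the optimal policy for a sophisticated agent, at the cost of a logarithmic factor in bandwidth. For a naive agent who makes yes-or-no calls, and for a sophisticated agent, the loss is within a factor $1+\varepsilon$ of that optimum, up to an additive $1/d$ in the total over all features. The guarantee therefore remains informative when a good policy gets almost every feature right.

More generally, fix any scheme that describes cases by $B$-bit summaries, with arbitrary encoding and decoding. For fixed $\varepsilon$ and with $O(B+\log d)$ features, our rule comes equally close to that scheme's loss *on the same case*, except with probability $1/d$. The scheme is not an input to the rule. In this sense, restricting an algorithm to verifiable facts and polynomial time costs only a constant number of features per bit.

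We also establish limits. The logarithmic factor cannot be removed when naive agents are held to the sophisticated benchmark. For naive agents who report posterior means, our bound has an extra term that falls quadratically in the bandwidth, and we show that this exponent is computationally optimal. In particular, the naive problem is NP-hard to approximate within any constant factor, even with polynomially more bandwidth.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 shows how existing rules fail. Section 5 presents the algorithm, and Section 6 gives the lower bounds. Section 7 treats extensions and Section 8 concludes. Full proofs follow the references.

## 2 Related Literature

### 2.1 Highlighting and Selection Neglect

The model, the two agent types, and the heuristics of Section 4 are due to Guo and Spiess (2026). Haghtalab et al. (2024) study a sender who selects a true sample to inform a receiver about a scalar state. Guan, Raman, and Fang (2026) study the selection of correlated features for a human who learns over time. Our subject is efficient case-specific selection without assumptions on the dependence between features.

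### 2.2 Pinning and Information Inequalities

Our analysis of private reading uses the chain-rule argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Anderson, Hopkins, and Rajaraman (2026) give a variant that samples coordinates in proportion to their variance. Showing the agent a uniformly random set of features gives only additive guarantees (see Example 2). We therefore separate what is read from what is shown. Our reading weights exploit a refinement of Pinsker's inequality whose sharp form is due to Ordentlich and Weinberger (2005).

Exchanging bits of advice for fixed coordinates is also the idea of presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). Those decompositions start from the advice function. Our algorithm has no access to it.

### 2.3 Teaching, Clustering, and Compression

Charging corrections to information gained goes back to the halving algorithm (see Littlestone, 1988) and to query by committee (Freund et al., 1997). Dasgupta et al. (2019) teach a black-box learner a target exactly, whereas we compete with the best approximate description. Finding that description is a clustering problem with $2^B$ centers. Bicriteria clustering algorithms (e.g., Makarychev et al., 2016) list their centers, which here takes exponential time. Case-by-case comparisons with arbitrary codes appear in lossy source coding (Kontoyiannis, 2000).

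## 3 A Model of Highlighting with Conditional Probabilities

An instance is a vector $X\in\{0,1\}^d$ drawn from an arbitrary prior $\mathbb P$.

**Highlighting policy.** A policy $\sigma$ of bandwidth $K$ observes $X=x$ and reveals $(I,x_I)$ for a set $I\subseteq[d]$ with $|I|\le K$. It may randomize.

**Belief formation.** For $S\subseteq[d]$, write
$$\pi_i(S)=\mathbb P(X_i=1\mid X_S=x_S).$$
The naive agent's belief about feature $i$ is $\pi_i(I)$. The sophisticated agent knows $\sigma$ and also conditions on the choice of $I$.

**Decision and loss.** The loss is $\|a-x\|_2^2$, with one of two action sets.

- With *calls*, $A=\{0,1\}^d$ and the loss counts mistakes. The naive agent plays $a_i=\mathbf 1\{\pi_i(I)>1/2\}$.
- With *estimates*, $A=[0,1]^d$. The naive agent plays $a_i=\pi_i(I)$.

For any response function $g:[0,1]\to[0,1]$, let
$$L_g(I;x)=\sum_{i=1}^d\bigl(g(\pi_i(I))-x_i\bigr)^2 .$$

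**Benchmarks.** Let $R^N(\sigma)$ and $R^S(\sigma)$ be the expected losses of the two agents. Let $\mathrm{OPT}^N_k$ and $\mathrm{OPT}^S_k$ be their minima at bandwidth $k$. The sophisticated agent responds optimally to the message, so $R^S(\sigma)\le R^N(\sigma)$ and $\mathrm{OPT}^S_k\le\mathrm{OPT}^N_k$.

A *$B$-bit codebook* is a nonempty set $\mathcal C\subseteq A$ with $|\mathcal C|\le2^B$. Its loss at $x$ is
$$\ell_{\mathcal C}(x)=\min_{c\in\mathcal C}\|c-x\|_2^2 .$$
Any scheme that maps $B$-bit summaries to actions has loss at least $\ell_{\mathcal C}(x)$, where $\mathcal C$ is its set of actions.

**Computation.** An oracle returns $\pi_i(S)$ for any $i$ and $S$, and real arithmetic has unit cost. This is the access needed to predict the naive agent's action. It is available in polynomial time for explicitly listed priors, mixtures of product distributions, and tree-structured models, among others.

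## 4 Existing Rules and the Cost of Strong Correlation

Guo and Spiess consider three fast rules. The deviation rule ranks features by $|x_i-\mathbb E X_i|$. The marginal rule ranks them by the loss reduction from revealing each alone. The greedy rule repeatedly adds the feature that reduces the current loss most.

**Example 1 (All three rules can fail despite ample bandwidth).** Consider estimates. The features are the $2^k-1$ nonempty parities of $k$ independent fair bits, together with $m=2^{\lceil k/2\rceil}$ independent triples. Each triple has a single 1 in a uniformly random position.

The 1 in a triple has deviation $2/3$, and revealing it saves $2/3$. For a 0 in a triple, these numbers are $1/3$ and $1/6$. For a first parity, they are $1/2$ and $1/4$. At any bandwidth up to $m$, all three rules thus reveal only entries of triples, and they lose at least $(2^k-1)/4$. Revealing the $k$ underlying bits loses $2m/3$.

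So the rules lose about $d/4$ with about $\sqrt d$ features, while about $\log_2 d$ features achieve loss $O(\sqrt d)$.

**Example 2 (Fixed or random sets have no multiplicative guarantee).** Split $d=m^2$ features into $m\ge6$ equal blocks. One uniformly random block equals 1, and the others equal 0. Then $\mathrm{OPT}^N_1=0$. A set of at most $m/2$ features chosen independently of $X$ misses the active block with probability at least $1/2$. Its expected loss is $\Omega(\sqrt d)$ for either action set.

A good rule must therefore invest in features that help only jointly, and it must search the instance for rare evidence.

## 5 A Polynomial-Time Approximation Scheme

### 5.1 Highlighting Disagreements

We measure disagreement between two probabilities by the squared Hellinger distance
$$h^2(p,b)=(\sqrt p-\sqrt b)^2+(\sqrt{1-p}-\sqrt{1-b})^2 .$$
Features are read with weights
$$f(p)=\frac{1}{\ln\frac1{p(1-p)}}\quad(0<p<1),\qquad f(0)=f(1)=0 .$$
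Note that $f\le1/\ln4<1$. The algorithm keeps a set $S$ of features it has read and a subset $I\subseteq S$ of features to show.

> **Algorithm 1: Disagreement highlighting**
>
> **Input:** oracle, instance $x$, bandwidth $K$, threshold $\eta$, response $g$, number of passes.
>
> In each independent pass, start from $S=I=\emptyset$ and repeat:
>
> 1. If $|I|\le K$, record $I$.
> 2. If every $\pi_j(S)$ is 0 or 1, end the pass.
> 3. *Read.* Draw $j$ with probability proportional to $f(\pi_j(S))$, and add it to $S$.
> 4. *Highlight.* While some $i$ has $h^2(\pi_i(S),\pi_i(I))>\eta$, add the smallest such $i$ to both $I$ and $S$.
>
> **Output:** the recorded set with the smallest $L_g(I;x)$.

Each read enlarges $S$ and each highlight enlarges $I$. A pass therefore takes $O(d^2)$ oracle calls and operations.

### 5.2 Case-by-Case Guarantee

**Theorem 1 (Competing with every short summary).** *There is an absolute constant $C$ with the following property. Let $\mathbb P$ be any prior on $\{0,1\}^d$, let $\varepsilon,\delta\in(0,1)$ and $B\ge0$, and put $\Lambda=B+\ln(2d/\delta)$. Run Algorithm 1 with $\lceil(10/\varepsilon)\ln(2/\delta)\rceil$ passes in one of these settings:*

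| | Actions | Response $g(b)$ | Threshold $\eta$ | $K$ at least | Extra term $E$ |
|---|---|---|---|---|---|
| (a) | calls | $\mathbf 1\{b>1/2\}$ | $2^{-16}\varepsilon^2$ | $C\Lambda/\varepsilon^4$ | $0$ |
| (b) | estimates | $b$ | any in $(0,2^{-12}\varepsilon]$ | $C\Lambda/(\varepsilon\eta)$ | $24\eta^2d$ |
| (c) | estimates | $b$, rounded to 0 or 1 if within $4\eta$ of it | $2^{-12}\varepsilon$ | $C\Lambda/\varepsilon^2$ | $0$ |

*Then for every $B$-bit codebook $\mathcal C\subseteq A$, with probability at least $1-\delta$ over $X\sim\mathbb P$ and the algorithm's coins,*
$$L_g(I;X)\le(1+\varepsilon)\,\ell_{\mathcal C}(X)+\delta+E .$$

Settings (a) and (b) describe the naive agent. Setting (c) describes a naive agent who neglects small probabilities.

*Proof sketch.* Take any set $G$ of probability at least $e^{-\rho}$ on which some action has loss at most $D$. Imagine an expert who sees what the algorithm reads and also knows that $X\in G$. The expert's total advantage in predicting these features is at most $\rho$ nats. For fixed $\varepsilon$, the algorithm's beliefs therefore approach the expert's after it has been offered about $d\rho/D$ random features.

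This can be far more than the bandwidth. But the algorithm's informational lead over the agent grows only by the surprisal of what it reads, and each highlight uses up part of that lead. Uniform reading could accumulate surprisal of order $\rho\log(d/D)$. The weights $f$ reduce this to order $\rho$ without slowing convergence in squared error. So $O(\rho)$ highlights keep the agent in step with the algorithm.

The algorithm does not depend on $G$. We may thus take $G$ to be the cases near a codeword on which it usually fails, and conclude that they have probability below $e^{-\rho}$. A union bound over codewords and loss levels completes the argument. ∎

### 5.3 Comparison with Optimal Highlighting

**Theorem 2 (Bicriteria approximation under every prior).** *Let $1\le k\le d$, $\varepsilon\in(0,1)$, and $\bar k=k\log_2(2d/k)$. For every prior on $\{0,1\}^d$, Algorithm 1 implements the following policies with $O(d^2\varepsilon^{-1}\log 2d)$ oracle calls per instance.*

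*(a) For calls, a policy of bandwidth $O(\bar k/\varepsilon^4)$ with*
$$R^S(\sigma)\le R^N(\sigma)\le(1+\varepsilon)\,\mathrm{OPT}^S_k+1/d .$$

*(b) For estimates and any $K\ge C'\bar k/\varepsilon^2$, a policy of bandwidth $K$ with*
$$R^S(\sigma)\le R^N(\sigma)\le(1+\varepsilon)\,\mathrm{OPT}^S_k+\frac1d+O\!\left(d\Bigl(\frac{\bar k}{\varepsilon K}\Bigr)^2\right).$$

*(c) For estimates, a policy of bandwidth $O(\bar k/\varepsilon^2)$ with*
$$R^S(\sigma)\le(1+\varepsilon)\,\mathrm{OPT}^S_k+1/d .$$

*Here $C'$ and the implied constants are absolute.*

The same bounds hold against $\mathrm{OPT}^N_k$. In (a) and (b), the designer need not know which type of agent she faces. We have not optimized the constants, which are large, or the powers of $\varepsilon$.

## 6 Limits on Bandwidth and Computation

### 6.1 The Logarithmic Factor

**Proposition 1 (The order of the bandwidth is optimal).** *For every $k$, there are arbitrarily large $d$ and priors on $\{0,1\}^d$ such that, for either action set, $\mathrm{OPT}^S_k=0$ while $\mathrm{OPT}^N_K\ge d/27$ for all $K\le\frac{k}{12}\log_2(d/k)$.*

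For fixed $\varepsilon$, the bandwidth in Theorem 2(a) is thus within a constant factor of what unlimited computation needs in the worst case.

### 6.2 Hardness for Naive Updating

One might hope to remove the last term of Theorem 2(b) by competing only with the naive optimum. The next result shows that this is computationally infeasible.

**Theorem 3 (Inapproximability for naive estimates).** *Consider estimates, fix an integer $a\ge1$, and write $K=k^a$. Given an explicitly listed prior on $\{0,1\}^d$, a bandwidth $k$, and a number $\theta\ge d/(144k^3K^2)$, it is NP-hard to distinguish*
$$\mathrm{OPT}^N_k\le\theta/k\qquad\text{from}\qquad\mathrm{OPT}^N_K\ge\theta .$$
*Consequently, fix any $r,\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for all such priors and all $k\le K$, a policy of bandwidth $K$ with expected naive risk at most*
$$\frac k2\,\mathrm{OPT}^N_k+\frac{d\,(k\log d)^r}{K^{2+\gamma}} .$$

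*Proof sketch.* At one special instance, the agent entertains many unlikely alternatives, too many to refute individually. The designer can only dilute them, by keeping harmless alternatives alive. The harmless alternatives correspond to the vertices of a graph, and keeping two adjacent ones also keeps a heavy harmful one. The best dilution is then governed by the independence number. ∎

## 7 Extensions

### 7.1 Ordinal and Weighted Features

Suppose that the bits are partitioned into groups, each of which encodes one feature. Highlighting reveals a whole group, and bandwidth counts groups.

**Proposition 2 (Grouped bits).** *Theorem 1 holds unchanged if step 4 adds the whole group of $i$ to $I$ and $S$.*

For example, encode an integer feature $Y$ with finite range by the bits $\mathbf 1\{Y\ge t\}$. The naive calls then encode a posterior median, and their loss is absolute error. Repeating the bits of a group gives that feature an integer weight.

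The result does not extend to arbitrary targets. Suppose the target is the parity of $d\ge2$ independent fair bits. A sophisticated agent can learn it from the index of one highlighted feature, while a naive agent learns nothing about it from $d-1$ features.

### 7.2 Wrong Beliefs

Let $\mathbb P$ be the agent's prior, and let instances come from an unknown $\mathbb P^*$ with $\mathbb P^*(x)\le e^\beta\,\mathbb P(x)$ for all $x$. Applying Theorem 1 with $\delta e^{-\beta}$ in place of $\delta$ gives its conclusion under $\mathbb P^*$. This raises $\Lambda$ by $\beta$. The designer needs the agent's conditional beliefs and the bound $\beta$, but not the true distribution.

### 7.3 Lossy Compression

The reading step alone gives an efficient lossy code for an arbitrary binary source.

**Proposition 3 (Lossy coding from conditional probabilities).** *Let $\mathbb P,\varepsilon,\delta,B,\Lambda$ be as in Theorem 1. There are polynomial-time encoding and decoding algorithms, with shared coins and oracle access, that use $O(\Lambda/\varepsilon)$ bits and have the following property. For every $B$-bit codebook $\mathcal C\subseteq[0,1]^d$, the squared reconstruction error is at most $(1+\varepsilon)\ell_{\mathcal C}(X)+\delta$ with probability at least $1-\delta$.*

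## 8 Conclusion

For the recovery of binary features, strong correlation does not prevent fast highlighting with provable guarantees. An algorithm that reads ahead and shows the agent where their beliefs differ competes with any scheme of short summaries. The guarantee is multiplicative for calls and for agents who neglect small probabilities. For naive posterior means, it carries an additive term whose exponent is optimal unless $\mathrm{NP}=\mathrm{RP}$.

We leave open the best dependence on $\varepsilon$, and whether the logarithmic factor is needed for calls when the benchmark is only the naive optimum. We also do not treat agents with private information.

## Proofs

Write $\mathrm{KL}(q\|p)$ for the relative entropy between Bernoulli laws, in nats. Write $\mathrm{CE}(q,p)=-q\ln p-(1-q)\ln(1-p)$ for the cross entropy. We use the standard facts that $h$ is a metric and that $h^2(q,p)\le\mathrm{KL}(q\|p)$.

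**Lemma 1 (Reading weights).** *For $p\in(0,1)$ and $q\in[0,1]$,*
$$(p-q)^2\le2f(p)\,\mathrm{KL}(q\|p),\tag{1}$$
$$f(p)\,\mathrm{CE}(q,p)\le6q(1-q)+2f(p)\,\mathrm{KL}(q\|p).\tag{2}$$

*Proof.* Let $w=p(1-p)$ and $\lambda=\ln(1/w)=1/f(p)>1$. With $s_u=p+u(q-p)$, Taylor's formula gives
$$\mathrm{KL}(q\|p)=(p-q)^2\int_0^1\frac{1-u}{s_u(1-s_u)}\,du .$$
Since $s_u(1-s_u)\le1/4$, the integral is at least 2. Since $s_u(1-s_u)\le w+u$, it is also at least $(1+w)\ln\frac{1+w}{w}-1\ge\lambda-1$. Adding these bounds gives $2\,\mathrm{KL}(q\|p)\ge\lambda(p-q)^2$, which is (1).

For (2), assume by symmetry that $q\le1/2$. The entropy of a Bernoulli($q$) variable is at most $q\ln(1/q)+q$. For $q>0$, the bound $\ln z\le2(\sqrt z-1)$ gives
$$q\ln\frac1q\le q\lambda+q\ln\frac pq\le q\lambda+2\sqrt q(\sqrt p-\sqrt q)\le q\lambda+q+(\sqrt p-\sqrt q)^2 .$$
The last square is at most $\mathrm{KL}(q\|p)$. Cross entropy is entropy plus relative entropy, so
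$$\mathrm{CE}(q,p)\le(\lambda+2)q+2\,\mathrm{KL}(q\|p),$$
and this also holds at $q=0$. Divide by $\lambda$ and use $(\lambda+2)/\lambda\le3$ and $q\le2q(1-q)$. ∎

Let $v(q)$ be the smallest expected loss on a Bernoulli($q$) feature. Thus $v(q)=\min(q,1-q)$ for calls and $v(q)=q(1-q)$ for estimates.

**Lemma 2 (From agreement to loss).** *Let $0<\eta\le2^{-10}$, $h^2(p,b)\le\eta$, and $\xi\sim\mathrm{Bernoulli}(q)$. Then*
$$\mathbb E(g(b)-\xi)^2\le(1+\alpha)v(q)+M(p-q)^2+\zeta ,$$
*where $(\alpha,M,\zeta)$ equals $(32\sqrt\eta,\,8/\sqrt\eta,\,0)$ in setting (a), $(24\eta,\,12,\,12\eta^2)$ in setting (b), and $(456\eta,\,120,\,0)$ in setting (c).*

*Proof.* By symmetry, assume $q\le1/2$. (The argument for (a) allows either call at a tie.) Put $\Delta=|p-q|$. From $|\sqrt b-\sqrt p|\le\sqrt\eta$ we get $|b-p|\le2\sqrt{\eta p}+\eta$. Using $\sqrt p\le\sqrt q+\sqrt\Delta$ and $2\sqrt{\eta\Delta}\le\eta+\Delta$, we obtain
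$$|b-q|\le2\sqrt{\eta q}+2\eta+2\Delta .\tag{3}$$

*(a)* Calling 0 costs $q=v(q)$. Calling 1 requires $b\ge1/2$ and costs an extra $u=1-2q$. In that case (3) gives $u\le2(b-q)\le4\sqrt\eta+4\Delta$.

If $u\le8\sqrt\eta$, then $q\ge1/4$, so $u\le32\sqrt\eta\,q$. Otherwise $u\le8\Delta$, so $u\le u^2/(8\sqrt\eta)\le8\Delta^2/\sqrt\eta$.

*(b)* The excess over $v(q)$ is $(b-q)^2$. By (3), this is at most $12(\eta q+\eta^2+\Delta^2)$. Now use $q\le2v(q)$.

*(c)* The excess is $(g(b)-q)^2$. If $b\le4\eta$, then $g(b)=0$ and $p\le9\eta$. Hence $q^2\le9\eta q+q\Delta$, and $q\Delta\le(q^2+\Delta^2)/2$ gives $q^2\le18\eta q+\Delta^2$.

If $b>4\eta$, then $\eta<p\le q+\Delta$, which in the same way gives $\eta^2\le2\eta q+\Delta^2$. Since $|g(b)-b|\le4\eta$, inequality (3) yields
$$(g(b)-q)^2\le12\eta q+108\eta^2+12\Delta^2\le228\eta q+120\Delta^2 .$$
In both cases, $q\le2v(q)$ finishes the proof. ∎

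**A slowed-down pass.** For the analysis, divide a pass into rounds. In each round, draw $j$ uniformly from $[d]$, read it with probability $f(\pi_j(S))$, and then carry out step 4. Deleting the rounds without a read recovers a pass of Algorithm 1.

Let $(S_t,I_t)$ be the state after $t$ rounds. Every $I_t$ of size at most $K$ is recorded. Moreover, $h^2(\pi_i(S_t),\pi_i(I_t))\le\eta$ for all $i$ and all $t\ge0$.

Fix $c\in A$, $D\in(0,d]$, $\rho\ge1$, and a set $G$ such that
$$G\subseteq\{x:\|c-x\|_2^2\le D\},\qquad\mathbb P(G)\ge e^{-\rho}.\tag{4}$$
Draw $X$ from $\mathbb Q=\mathbb P(\cdot\mid G)$ and run the pass, which still uses the oracle for $\mathbb P$. At any moment, write
$$p_i=\pi_i(S),\qquad b_i=\pi_i(I),\qquad q_i=\mathbb Q(X_i=1\mid X_S=x_S).$$

Each choice within a pass depends only on independent coins and on values already in $S$. Given the history, including the choice of the next feature, the law of $X$ is therefore $\mathbb Q(\cdot\mid X_S=x_S)$. This law is supported on $G$, where the action $c$ loses at most $D$. Hence
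$$\sum_iq_i(1-q_i)\le\sum_iv(q_i)\le D .\tag{5}$$
If $p_i\in\{0,1\}$, then $q_i=p_i$, and feature $i$ contributes zero wherever we sum (1) or (2).

**Lemma 3 (Accuracy and bandwidth).** *Under (4), with $X\sim\mathbb Q$, every integer $T\ge1$ satisfies*
$$\sum_{t=0}^{T-1}\mathbb E\|p^{(t)}-q^{(t)}\|_2^2\le2d\rho,\qquad\mathbb E|I_T|\le\frac{12TD/d+4\rho}{\eta},$$
*where the superscript $(t)$ refers to the state after $t$ rounds.*

*Proof.* Consider the potential
$$\Psi=-\ln\mathbb P(G\mid X_S=x_S).$$
It is nonnegative and starts at no more than $\rho$. By Bayes' rule, adding $i$ to $S$ lowers $\Psi$ by $\mathrm{KL}(q_i\|p_i)$ in conditional expectation. This remains true if $i$ is already in $S$, since both quantities are then zero.

Let $U$ be the expected sum of these relative entropies over the reads in the first $T$ rounds. Let $W$ be the corresponding expected sum over highlights. There are at most $2d$ such steps, so summing gives
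$$U+W\le\rho,\qquad U=\sum_{t=0}^{T-1}\mathbb E\,\frac1d\sum_if(p_i^{(t)})\,\mathrm{KL}(q_i^{(t)}\|p_i^{(t)}).$$
The first claim now follows from (1).

For the second claim, consider
$$\Phi=-\ln\mathbb P(X_S=x_S\mid X_I=x_I).$$
It is nonnegative and starts at zero. Reading $j$ raises it by $\mathrm{CE}(q_j,p_j)$ in conditional expectation. By (2) and (5), the expected total increase from reads is at most
$$6TD/d+2U .\tag{6}$$

Highlighting $i$ lowers $\Phi$ by
$$\ln\frac{\mathbb P(X_i=x_i\mid X_S=x_S)}{\mathbb P(X_i=x_i\mid X_I=x_I)},$$
whose conditional expectation is $\mathrm{KL}(q_i\|b_i)-\mathrm{KL}(q_i\|p_i)$. At such a step,
$$\eta<h^2(p_i,b_i)\le2h^2(q_i,p_i)+2h^2(q_i,b_i)\le2\,\mathrm{KL}(q_i\|p_i)+2\,\mathrm{KL}(q_i\|b_i).$$
The expected decrease is thus at least $\eta/2-2\,\mathrm{KL}(q_i\|p_i)$. Altogether,
$$0\le\mathbb E\,\Phi_T\le6TD/d+2U+2W-\tfrac\eta2\,\mathbb E|I_T| .$$
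Rearranging and using $U+W\le\rho$ proves the claim. ∎

**Lemma 4 (Success on every large set).** *Take $g,\eta,E$ from any setting of Theorem 1, and $M$ from Lemma 2. Assume (4) and $K\ge7168M\rho/(\varepsilon\eta)$. If $X\sim\mathbb Q$, then with probability at least $\varepsilon/10$, one pass records a set $I$ with $L_g(I;X)\le(1+\varepsilon)D+E$.*

*Proof.* In each setting, $\alpha\le\varepsilon/8$ and $E=2\zeta d$. Put $\kappa=\varepsilon/(64M)$ and $T=\lceil d\rho/(\kappa D)\rceil$, so that $T\le2d\rho/(\kappa D)$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Since $I_\tau\subseteq I_T$, Lemma 3 gives
$$\mathbb E\|p^{(\tau)}-q^{(\tau)}\|_2^2\le2\kappa D,\qquad\mathbb E|I_\tau|\le\frac{28\rho}{\kappa\eta}\le\frac K4 .$$
By Markov's inequality, the event
$$\|p^{(\tau)}-q^{(\tau)}\|_2^2\le8\kappa D\quad\text{and}\quad|I_\tau|\le K$$
has probability at least $1/2$. It is determined by $\tau$ and the history through round $\tau$.

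Condition on any such history in this event. Then $I_\tau$ is recorded, and each $X_i$ is Bernoulli($q_i^{(\tau)}$). By Lemma 2 and (5), the conditional mean of $L_g(I_\tau;X)$ is at most
$$(1+\alpha)D+8M\kappa D+\zeta d\le V:=(1+\varepsilon/4)D+\zeta d .$$
By Markov's inequality again, the loss is at most $(1+\varepsilon/4)V$ with conditional probability at least $1-1/(1+\varepsilon/4)\ge\varepsilon/5$. Finally, $(1+\varepsilon/4)V\le(1+\varepsilon)D+E$. ∎

**Proof of Theorem 1.** Put $\rho=B+\ln(6d/\delta^2)$, so that $1\le\rho\le3\Lambda$. We have $M=2^{11}/\varepsilon$ in setting (a), and $M$ is constant in (b) and (c). For a large enough absolute constant $C$, the bandwidth condition of Lemma 4 therefore holds.

For $c\in A$ and $D\in(0,d]$, let $G(c,D)$ be the set of $x$ in the support of $\mathbb P$ such that

- $\|c-x\|_2^2\le D$, and
- one pass on $x$ records a set of loss at most $(1+\varepsilon)D+E$ with probability less than $\varepsilon/10$.

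If $\mathbb P(G(c,D))\ge e^{-\rho}$, then Lemma 4 applied to this set contradicts its definition. Hence $\mathbb P(G(c,D))<e^{-\rho}$.

Let $m=\lceil2d/\delta\rceil\le3d/\delta$, and let $D$ range over the grid $\{dj/m:1\le j\le m\}$. The union of the sets $G(c,D)$ over $c\in\mathcal C$ and this grid has probability at most $2^Bme^{-\rho}\le\delta/2$.

Take $x$ in the support but outside the union. Let $c$ be its nearest codeword, and let $D$ be the smallest grid point with $D\ge\ell_{\mathcal C}(x)$. Then $D\le\ell_{\mathcal C}(x)+\delta/2$. Each pass independently has probability at least $\varepsilon/10$ of recording a set with loss at most
$$(1+\varepsilon)D+E\le(1+\varepsilon)\ell_{\mathcal C}(x)+\delta+E .$$
All passes fail with probability at most $\delta/2$, and the algorithm outputs the best recorded set. ∎

**Proof of Theorem 2.** A policy of bandwidth $k$ has at most $\sum_{j\le k}\binom dj2^j\le(2ed/k)^k$ messages. The sophisticated agent's actions under an optimal policy thus form a codebook with $B=O(\bar k)$ and $\mathbb E\,\ell_{\mathcal C}(X)\le\mathrm{OPT}^S_k$.

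Take $\delta=1/(2d^2)$. Since $k\ln(ed/k)\ge\ln(ed)$ for $1\le k\le d$, we have $\Lambda=O(\bar k)$. Losses never exceed $d$, so Theorem 1 gives
$$\mathbb E\,L_g(I;X)\le(1+\varepsilon)\mathrm{OPT}^S_k+\delta+\delta d+E\le(1+\varepsilon)\mathrm{OPT}^S_k+1/d+E .$$

Setting (a) proves part (a). For part (b), use setting (b) with $\eta=C\Lambda/(\varepsilon K)$, which is admissible when $C'$ is large enough. For part (c), note that the action in setting (c) is a function of the message $(I,x_I)$. The sophisticated agent does at least as well in expectation as any such function. ∎

**Proof of Proposition 1.** Fix an integer $r\ge1$. Take $k$ groups of $2^r$ features that are always 0. Add $kr$ independent Bernoulli($1/3$) bits, each repeated $2^r$ times. Then $d=k2^r(r+1)$ and $\log_2(d/k)\le2r$.

The choice of one feature from each constant group encodes all $kr$ bits, so $\mathrm{OPT}^S_k=0$.

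A naive agent keeps belief $1/3$ about any bit with no highlighted copy. If that bit equals 1, each copy costs at least $4/9$. For $K\le kr/6$, the expected number of such bits is at least $kr/3-K\ge kr/6$. The risk is therefore at least $\frac2{27}kr2^r\ge d/27$. ∎

**Proof of Theorem 3.** We use the following consequence of Håstad (1999) and Zuckerman (2007). Given a graph on $n$ vertices and an integer $s\ge1$, it is NP-hard to distinguish independence number at least $n^{3/4}s$ from independence number at most $s$. We may assume that $n$ is large.

*Construction.* Let $k=n+1$, $K=k^a$, and $J=2K$. Each vertex has a *selector* feature and a *name* feature. There are also $J$ blocks of $Jn^2$ features each. Thus $d=2n+J^2n^2\le8K^2n^2$. The prior is proportional to the following weights.

| Instance | Features equal to 1 | Weight |
|---|---|---|
| origin | none | $1$ |
| vertex $u$ | selector and name of $u$ | $1/s$ |
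| block $j$ | block $j$ | $1/J$ |
| edge $uw$ with block $j$ | selectors of $u$ and $w$, and block $j$ | $n/J$ |

The construction has polynomial size, and the total weight $Z$ is at most $n^3$. Put $\theta=n^2/(18Z)$, so that $\theta\ge d/(144k^3K^2)$.

A vertex instance is identified by its name feature. A block or edge instance is identified by all $n$ selectors and one feature of its block. At any bandwidth of at least $k$, the optimal naive risk is therefore $1/Z$ times the smallest loss at the origin.

*Completeness.* Suppose there is an independent set of size at least $n^{3/4}s$. At the origin, highlight the selectors of all vertices outside it. This excludes every edge instance and leaves vertex instances of total weight at least $n^{3/4}$.

Each block feature then has posterior at most $1/(Jn^{3/4})$, so the blocks contribute at most $\sqrt n$ to the loss. The selector posteriors sum to at most 1, as do the name posteriors. Hence $\mathrm{OPT}^N_k\le(\sqrt n+2)/Z\le\theta/k$ for large $n$.

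*Soundness.* Suppose the independence number is at most $s$. Highlight any set of at most $K$ features at the origin. Let $F$ be the set of vertices whose selectors are not highlighted, and let $e$ be the number of edges within $F$. The surviving weight is at most
$$2+|F|/s+ne\le3(1+ne).$$
Here we use $|F|\le s$ if $e=0$, and $|F|/s\le n\le ne$ otherwise.

At least $J/2$ blocks contain no highlighted feature. Each of them equals 1 in surviving instances of total weight $(1+ne)/J$, so its features have posterior at least $1/(3J)$. The loss at the origin is thus at least
$$\frac J2\cdot Jn^2\cdot\frac1{9J^2}=\frac{n^2}{18},$$
and $\mathrm{OPT}^N_K\ge\theta$.

*Consequence for algorithms.* Given $r$ and $\gamma$, choose $a$ with $a\gamma\ge r+4$. Since $d$ is polynomial in $k$, the additive term in the stated guarantee is at most $\theta/4$ for large $k$. Run the algorithm on every listed instance and compute the resulting risk exactly. In the completeness case, this risk has expectation at most $3\theta/4$, so it is below $\theta$ with probability at least $1/4$. In the soundness case, it is never below $\theta$. Such an algorithm would give $\mathrm{NP}=\mathrm{RP}$. ∎

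**Proof of Proposition 2.** Only the treatment of a highlight in Lemma 3 changes. Replace $p_i,b_i,q_i$ at that step by the corresponding conditional laws of the whole group. The identities for $\Psi$ and $\Phi$, the triangle inequality for $h$, and the bound $h^2\le\mathrm{KL}$ hold for all finite distributions. Taking a marginal cannot increase $h$, so the group laws given $x_S$ and given $x_I$ have squared distance greater than $\eta$. Lemma 3 therefore bounds the number of highlighted groups, and the rest of the proof is unchanged. ∎

**Proof of Proposition 3.** Take $\rho$ and the number of passes as in the proof of Theorem 1, and set $\kappa=\varepsilon/32$. Omit step 4, so that $I=\emptyset$ and $\Phi=-\ln\mathbb P(X_S=x_S)$ is nondecreasing. Record $S$ whenever $\Phi\le56\rho/\kappa$. The encoder selects the recorded set that minimizes $\|\pi(S)-x\|_2^2$.

Under (4), let $T=\lceil d\rho/(\kappa D)\rceil$. The bound (6) gives $\mathbb E\,\Phi_T\le14\rho/\kappa$, and the first claim of Lemma 3 still holds. At a uniformly random round, with probability at least $1/2$, the set $S$ is recorded and $\|p-q\|_2^2\le8\kappa D$. The conditional expected error of $p=\pi(S)$ is then
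$$\sum_iq_i(1-q_i)+\|p-q\|_2^2\le(1+\varepsilon/4)D .$$
The last step of Lemma 4 and the proof of Theorem 1 now apply with $E=0$.

The encoder sends the index of the pass, the size of $S$, and an arithmetic code for the values in the order they were read. That code has at most $\Phi/\ln2+2$ bits, so the total length is $O(\Lambda/\varepsilon)$. The decoder replays the pass with the shared coins and outputs $\pi(S)$. ∎
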